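# How far can homoriented 2D scans be compressed? An exact bound for local matching in rooms with $r$ reflex corners

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how few numbers a matcher can retain from a panoramic scan of $N\ge3$ ranges, when the heading is known and the retained numbers are computed without reference to the map. For polygonal rooms with at most $r$ reflex corners, exactly $\min(2r+3,N)$ linear measurements are needed to detect every small displacement that the full scan detects, at locations from which no ray meets a corner. The lowest Fourier coefficients attain this number. Any smaller set of linear measurements is constant along a segment in some such room, even without noise. The same number is optimal among continuously differentiable summaries whose stability constant is independent of the room. In particular, the first Fourier coefficient, on which the correspondenceless method of Filotheou rests, is insufficient even in convex rooms, however it is processed. If the initial estimate need only be in line of sight of the true location, two reflex corners force every continuous summary to retain $N$ numbers.

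**Keywords:** robot localisation, scan–to–map-scan matching, lower bounds

## 1. Introduction

A mobile robot can refine its location estimate by comparing the scan of its LIDAR sensor with a scan simulated in the map. The method of Vasiljević et al. [1], extended and analysed by Filotheou [2], makes this comparison through the first Fourier coefficient of the ranges. Hundreds of ranges are thereby reduced to two real numbers, and no correspondences are formed. According to Theorem 1 of [2], these two numbers recover the location exactly from noiseless data, given the heading and a nearby initial estimate.

Any improvement of the gains, the stopping rule or the search strategy is limited by what the retained numbers contain. This paper finds that limit for every choice of linear measurements. In rooms with at most $r$ reflex corners, the number of measurements required is
$$\min(2r+3,\,N).$$
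Thus convex rooms require three numbers, and each reflex corner adds two. The lower bound is a construction which turns a vector unseen by the measurements into the walls of a room. The upper bound counts the sign changes of the difference of two scans. One consequence is that Theorem 1 of [2] does not hold as stated, for any $N\ge3$.

Section 2 sets out the problem and earlier work. Section 3 states and proves the two bounds. Section 4 examines rooms of fixed proportions, non-smooth summaries, and the cost of dropping the assumptions of proximity, known heading and planarity. Section 5 concludes, and the appendix contains the proofs for Section 4.

## 2. The problem & existing solutions

### 2.1. Problem formulation

**Problem 1.** A panoramic range sensor of known heading lies at an unknown location $p$ in a known room. A matcher has an estimate near $p$ and unrestricted use of the map. It receives the real scan only through $m$ numbers, computed by a rule fixed before the room is chosen. Find the least $m$ for which these numbers distinguish $p$ from all nearby locations that the full scan distinguishes from it.

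### 2.2. Definitions

**Definition 1 (Room).** A *room* $M$ is a bounded, connected, open planar set whose boundary consists of finitely many disjoint simple polygons. Their edges are *walls* and their vertices are *corners*. A corner is *reflex* if its interior angle exceeds $\pi$. Two locations are *mutually visible* if the segment between them lies in $M$.

**Definition 2 (Scan).** Let $\rho(x,\theta)$ be the distance from $x\in M$ to the first boundary point in the direction $u(\theta)=(\cos\theta,\sin\theta)$. For $N\ge3$ put $\theta_n=\theta_0+2\pi n/N$ and $u_n=u(\theta_n)$. The *scan* at $x$ is $d(x)=(\rho(x,\theta_n))_{n=0}^{N-1}$. The Fourier coefficients of $d\in\mathbb R^N$ are
$$X_j(d)=\sum_{n=0}^{N-1}d_ne^{-2\pi ijn/N}.$$

**Definition 3 (Regular and generic locations).** A location is *regular* if none of its $N$ rays ends at a corner. It is *generic* if it lies on no line through two corners.

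Near a regular location $p$, each ray keeps hitting the same wall. If $\nu_n$ is the outward normal of the wall hit by ray $n$, then for all $q$ near $p$
$$d(q)-d(p)=J(q-p),\qquad (Jv)_n=-\frac{v\cdot\nu_n}{u_n\cdot\nu_n}.\tag{1}$$
The matrix $J$ has rank two unless all the walls hit are parallel.

**Definition 4 (Summary).** A *summary of size $m$* is a map $S:(0,\infty)^N\to\mathbb R^m$. It is *$r$-faithful* if there is $\gamma>0$ with the following property. In every room with at most $r$ reflex corners, for every regular $p$ and all $q$ sufficiently near $p$,
$$\|S(d(q))-S(d(p))\|\ge\gamma\,\|d(q)-d(p)\|.\tag{2}$$
A *blind segment* of $S$ is a segment of regular locations along which $d$ is affine and non-constant, while $S\circ d$ is constant.

### 2.3. Earlier approaches

In this notation, the iteration of [2] is
$$x\leftarrow x+\frac1N\sum_n\big(d_n(x)-d_n(p)\big)u_n .\tag{3}$$
The correction vanishes exactly when $X_1(d(x))=X_1(d(p))$. This location estimator was later combined with heading estimators [3, 4].

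Localisation from an entire visibility polygon was studied by Guibas, Motwani and Raghavan [5]. At the other extreme, Ugav, LaValle and Halperin [6] and Bilevich, LaValle and Halperin [7] compute the poses consistent with a few ranges. In [7], three or more ranges leave finitely many poses under transversality assumptions. Problem 1 asks instead for a guarantee in every room of a class. We know of no earlier lower bound for it beyond the dimension count $m\ge2$.

For a continuum of rays in a convex room, $X_1$ is, up to normalisation, the gradient of the logarithmic potential of the room. O'Hara [8, Remark 3.13] observed that the related Riesz potentials need not be concave near a vertex. Proposition 1 below exploits the same effect.

Our upper bound uses two classical ideas. One is the Sturm–Hurwitz principle that a function with few sign changes has a non-zero low harmonic [9]. The same principle recovers non-negative $k$-sparse vectors from $2k+1$ measurements [10]. The other is that the boundaries of two translates of a convex set cross at most twice. We prove the forms of both that we need.

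## 3. The exact bound

### 3.1. Necessity

**Theorem 1.** *Let $N\ge3$, $r\ge0$ and $m<\min(2r+3,N)$.*

*(a) Every linear summary of size $m$ has a blind segment in some room with at most $r$ reflex corners. The room can be chosen so that $J$ has rank two on the segment, and some range changes at least one fifth as fast as the sensor moves along it.*

*(b) No continuously differentiable summary of size $m$ is $r$-faithful.*

The proof is given in subsection 3.3.

In part (a) the full scan determines the location locally, yet all points of the segment give the matcher identical input. No amount of computation can separate them.

Take $r=0$ and $S=X_1$. If the true location lies on the blind segment, then every point of the segment is a fixed point of (3). Convergence therefore fails in a convex room, from initial estimates arbitrarily close to the truth. The proof in [2] passes from non-negativity of the inner product of correction and error to strict positivity. Here the correction is zero and the error is not.

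### 3.2. Sufficiency

**Theorem 2.** *Let $M$ have at most $r$ reflex corners, and let $p$ be regular or generic. For all $q$ in a neighbourhood of $p$, the difference $\Delta=d(q)-d(p)$ satisfies*
$$\|\Delta\|_1\le N^{2r+2}\max_{0\le j\le r+1}|X_j(\Delta)|.\tag{4}$$
*For generic $p$, the neighbourhood can be chosen independently of $N$. If $M$ is convex, (4) holds with $r=0$ for all $p,q\in M$.*

The proof is given in subsection 3.4.

Since $X_0$ is real, the summary $(X_0,\dots,X_{r+1})$ has size $2r+3$. The identity has size $N$. The two theorems therefore solve Problem 1.

**Corollary.** *The least size of an $r$-faithful summary is $\min(2r+3,N)$, both among linear summaries and among continuously differentiable ones.*

### 3.3. Proof of necessity

Choose axes so that $\theta_0=\pi/(2N)$, and put $p=0$ and $v=(1,0)$. Every $\theta_n$ is an odd multiple of $\pi/(2N)$. Hence
$$u_n=\sigma_n(t_n,\pm1),\qquad \sigma_n=|\sin\theta_n|\ge\sin\frac{\pi}{2N},\qquad t_n=\frac{\cos\theta_n}{\sigma_n}.$$
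There are rays on both sides of the horizontal axis. Two neighbouring rays on the same side form an *inner pair*, written $(n,n')$ with $t_n<t_{n'}$. There are $N-2$ inner pairs, and two *outer pairs* which straddle the axis. A *descent* of $c\in\mathbb R^N$ is an inner pair with $c_n>c_{n'}$.

We first show that the rates of change of all ranges can be prescribed, at the price of one reflex corner per descent.

**Lemma 1.** *Let $|c_n|\le\sigma_n/4$ for all $n$. There is a room $M(c)$, with no more reflex corners than $c$ has descents, in which the origin is regular and*
$$(Jv)_n=-c_n/\sigma_n .$$
*Its scan at the origin tends to $d^0=(1/\sigma_n)_n$ as $c\to0$. If $c\ne0$, the matrix $J$ of $M(\lambda c)$ has rank two for all but at most one $\lambda\in(0,1]$.*

*Proof. The upper walls.* Consider the rays above the axis. For an inner pair, $t_{n'}-t_n<1/\sigma_n+1/\sigma_{n'}$. Place a breakpoint $s\in(t_n,t_{n'})$ with $s-t_n<1/\sigma_n$ and $t_{n'}-s<1/\sigma_{n'}$. The breakpoints divide an interval slightly longer than the span of the $t_n$ into pieces, one per ray. On the piece containing $t_n$ put
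$$\psi(t)=a_n\big(1+c_n(t-t_n)\big).$$
The bracket lies between $3/4$ and $5/4$. Take $a_n=1$ on the first piece, and determine the other $a_n>0$ by continuity.

The upper boundary of the room is the curve $t\mapsto(t,1)/\psi(t)$. Where $\psi(t)=\alpha t+\beta$, it runs along the line $\alpha x+\beta y=1$. From the point $(z,0)$, for small $z$, ray $n$ therefore has range
$$\frac{1-a_nc_nz}{\sigma_na_n}.$$
This gives the stated rate and the stated limit.

The room lies on the side $y\,\psi(x/y)<1$ of the curve. A breakpoint is thus a reflex corner only if $\psi'$ decreases there. At the breakpoint $s$ of $(n,n')$, the left and right values of $\psi'/\psi$ are
$$\frac{c_n}{1+c_n(s-t_n)}\le c_n,\qquad \frac{c_{n'}}{1-c_{n'}(t_{n'}-s)}\ge c_{n'}.\tag{5}$$
So a reflex corner requires a descent. The lower boundary is built in the same way from the lower rays, as a curve $(t,-1)/\psi(t)$.

*The end walls.* Let $(n,n')$ be an outer pair, with $n$ above the axis. Then
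$$|c_n(t_n+t_{n'})|=|c_n|\,\frac{\sin(2\pi/N)}{\sigma_n\sigma_{n'}}\le\frac{\sin(2\pi/N)}{4\sin(\pi/(2N))}\le1 .$$
The wall of ray $n$ has equation $a_n\big(c_nx+(1-c_nt_n)y\big)=1$. At $(t_{n'},-1)$ the left side equals $a_n(c_n(t_n+t_{n'})-1)\le0$. The end point of ray $n'$ thus lies strictly on the origin's side of this line. The same holds with $n$ and $n'$ exchanged.

Stop both curves just beyond these two end points and join them by a segment. By the strict inequalities, both new corners are convex. Doing this for both outer pairs gives a closed polygon whose vertices are in strict angular order, with angular steps below $\pi$. It bounds a room that is star-shaped about the origin, and each ray ends inside its own wall.

*The rank.* Suppose that $c\ne0$ and that $J$ has rank one in $M(\lambda c)$. Then the walls hit are parallel. One of them is not horizontal, so none is, and every $c_n$ is non-zero. Fix an inner pair. Its two walls meet, so they are collinear, and the two fractions in (5), formed with $\lambda c$, are equal. This means
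$$c_n-c_{n'}=\lambda\, c_nc_{n'}(t_{n'}-t_n),$$
which determines $\lambda$. ∎

*Proof of Theorem 1(a).* Let $L$ be the summary; we may assume $m\ge1$. Mark $m-1$ of the $N-2$ inner pairs. The vectors $c$ with $c_n=c_{n'}$ on every unmarked inner pair form a space of dimension $m+1$. It therefore contains some $c\neq0$ such that
$$L\mu=0,\qquad \mu=(-c_n/\sigma_n)_n .$$
An unmarked pair is a descent of neither $c$ nor $-c$. A marked pair is a descent of at most one of them. After a change of sign, $c$ has at most
$$\lfloor(m-1)/2\rfloor\le r$$
descents. Scale $c$ so that $\|\mu\|_\infty=1/4$, and choose $\lambda\in[4/5,1]$ for which Lemma 1 gives rank two. In $M(\lambda c)$ we have $Jv=\lambda\mu$. By (1), a short horizontal segment through the origin is blind, and $\|Jv\|_\infty\ge1/5$. ∎

*Proof of Theorem 1(b).* Choose $c$ and $\mu$ as above for the linear map $L=DS(d^0)$. Let $d^\lambda$ be the scan at the origin of $M(\lambda c)$. If $S$ were $r$-faithful, differentiating (2) along $v$ would give
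$$\|DS(d^\lambda)\mu\|\ge\gamma\|\mu\|\qquad(0<\lambda\le1).$$
As $\lambda\to0$, the left side tends to $\|L\mu\|=0$, a contradiction. ∎

### 3.4. Proof of sufficiency

Sign changes are counted cyclically, ignoring zeros. Sampling a function on the circle cannot increase their number.

**Lemma 2.** *If $\Delta\in\mathbb R^N$ has at most $2k$ sign changes, then $\|\Delta\|_1\le N^{2k}\max_{0\le j\le k}|X_j(\Delta)|$.*

*Proof.* We may assume that there are exactly $2k$. Place an angle $\beta_l$ at each change, midway between two neighbouring rays, and put
$$P(\theta)=\pm\prod_{l=1}^{2k}2\sin\frac{\theta-\beta_l}{2}.$$
Choose the sign so that $P(\theta_n)\Delta_n\ge0$ for all $n$. This is a trigonometric polynomial of degree $k$, and the moduli of its complex coefficients sum to at most $4^k$. Also $|P(\theta_n)|\ge(2\sin\frac{\pi}{2N})^{2k}\ge(2/N)^{2k}$. Hence
$$(2/N)^{2k}\|\Delta\|_1\le\sum_nP(\theta_n)\Delta_n\le4^k\max_{0\le j\le k}|X_j(\Delta)|.\qquad∎$$

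In the next two lemmas, $v=q-p\neq0$ and $D(\theta)=\rho(q,\theta)-\rho(p,\theta)$.

**Lemma 3.** *Let $M$ have at most $r$ reflex corners and let $p$ be generic. For all $q$ near $p$, the function $D$ has at most $2r+2$ sign changes.*

*Proof.* The region visible from $p$ is bounded by a simple polygon $V$. Its edges are pieces of walls and radial *windows*. A window runs from an occluding corner to the wall behind it, where $V$ has a convex vertex. Every reflex vertex of $V$ is therefore a reflex corner of $M$.

Label each edge of $V$ by the sign of $-v\cdot\nu$, where $\nu$ is its outward normal. We claim that the labels change sign at most $2r+2$ times. For this count we may perturb $v$ so that no label is zero. During a counterclockwise circuit of $V$, the normal turns forwards at convex vertices and backwards at reflex ones, each time by less than $\pi$. The label changes exactly when the normal crosses the line $v^\perp$. The total turn is $2\pi$, so forward crossings outnumber backward crossings by two. There are at most $r$ backward crossings, and the claim follows.

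It remains to show that $D$ has no more sign changes than the labels. For $q$ near $p$, the same corners are visible in the same order, with the same walls between them. For a visible corner $w$, let $I_w$ be the short closed arc between its directions from $p$ and from $q$. These arcs are disjoint when $q$ is near $p$. There are three cases.

1. *Outside the arcs.* Both rays hit the same wall. Then $D=-v\cdot\nu/(u\cdot\nu)$, whose sign is the label of that wall.

2. *On $I_w$, when both walls at $w$ are visible.* The ray from $p$ stays on one wall and the ray from $q$ on the other. The reciprocal of the range to a line is linear in $u(\theta)$. So $D$ has the sign of $1/\rho(p,\theta)-1/\rho(q,\theta)=b\cdot u(\theta)$, for a fixed vector $b$. Its signs at the ends of $I_w$ are the two labels. Since the arc is shorter than $\pi$, no additional change occurs inside it.

3. *On $I_w$, when $w$ starts a window with normal $\nu$.* Inside the arc, one ray stops near $w$ and the other passes to the far wall. The passing ray is that of $q$ exactly when $v\cdot\nu<0$. For $q$ near $p$, the sign of $D$ is thus the label of the window. At an end of $I_w$, the value of $D$ is one of its one-sided limits, and adds no change. ∎

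**Lemma 4.** *Let $p$ and $q$ lie on a chord of $M$ which cuts off a convex polygon $K$. As $\theta$ turns from the direction of $v$ to that of $-v$ on the side of $K$, the function $D$ is first non-positive and then non-negative.*

*Proof.* Let $v$ point to the right, with $K$ above the chord. Then $D(0)=-\|v\|$ and $D(\pi)=\|v\|$. Traverse the upper boundary of $K$ from the right end of the chord to the left. The height $h$ is first non-decreasing and then non-increasing.

The end points $Y_p(\theta)$ and $Y_q(\theta)$ of the two rays advance along this boundary as $\theta$ grows, and $Y_q(\theta)$ comes before $Y_p(\theta)$. The sign of $D$ is that of $h(Y_q)-h(Y_p)$.

Suppose that $D(\theta)>0$ and $\theta<\theta'<\pi$. The height has already fallen at $Y_p(\theta)$, so
$$h(Y_p(\theta'))\le h(Y_p(\theta))<h(Y_q(\theta)).$$
The point $Y_q(\theta')$ lies between $Y_q(\theta)$ and $Y_p(\theta')$. Its height is at least the smaller of theirs, so $D(\theta')\ge0$. ∎

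*Proof of Theorem 2.* For generic $p$, combine Lemmas 2 and 3. The latter does not involve $N$.

If $p$ is regular, some generic location near it has the same matrix $J$. By (1) and Lemma 3, every vector $Jv$ has at most $2r+2$ sign changes, and Lemma 2 applies again.

If $M$ is convex, Lemma 4 applies on both sides of the chord through any distinct $p$ and $q$. Then $D$ has exactly two sign changes. ∎

### 3.5. Commentary

In convex rooms, the information missing from $X_1$ is supplied by a single number, the mean range $X_0/N$. Theorem 2 is a statement about identifiability. Its constant is large and has not been optimised.

Independence from the map is essential to Theorem 1. A matcher which uses the wall normals, as point-to-line ICP does, can form the two numbers $J^{\top}\Delta$, and these suffice locally.

The rooms of Lemma 1 are worst cases. Their end walls fall between neighbouring rays, and their blind segments may be short. The next section shows that, for Fourier summaries, the obstruction does not depend on unseen walls.

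## 4. A characterisation over the assumptions

### 4.1. Rooms of fixed proportions

The first example applies to the nominal sensor of [2], which has 720 rays, and to every finer one.

**Proposition 1.** *Let $M$ be the triangle with corners $(0,0)$ and $(1,\pm\frac14)$. Let $N\ge720$ and $\theta_0=-\pi$. There is $x\in(0.24,0.35)$ such that the scans at $(0.02,0)$ and $(x,0)$ have the same coefficient $X_1$.*

Any estimator based on $X_1$ alone thus errs at one of these two locations by more than 11% of the length of the room.

The second example shows that the last harmonic in Theorem 2 remains necessary when all walls are well sampled.

**Proposition 2.** *For every $r\ge1$ there are $R$ and $N_0$ with the following property. For each $N\ge N_0$, the summary $(X_0,\dots,X_r)$ has a blind segment through the origin in a room with at most $r$ reflex corners. The room contains the disc of radius $1/2$ about the origin and lies in the disc of radius $R$.*

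The room is a corridor with $r$ shallow teeth in one side. Each of its sides and ends receives a fraction of the rays that is bounded below independently of $N$.

### 4.2. Weaker requirements on the summary

Definition 4 demands one constant for all rooms. Linear growth in $r$ persists if the constant may depend on the room and the summary is only locally Lipschitz, as a ReLU network is.

**Theorem 3.** *Let $S$ be a locally Lipschitz summary of size $m\le\min(r,N-3)$. There are a room with at most $r$ reflex corners, a regular location $p$ at which $J$ has rank two, and a unit vector $v$, such that*
$$\|S(d(p+sv))-S(d(p))\|=o(|s|)\qquad(s\to0).$$

In that room, the location error cannot be bounded by any multiple of a disturbance of the summary. For $N\ge2r+3$, the least size which avoids this lies between $r+1$ and $2r+3$. We do not determine its exact value.

### 4.3. Weaker assumptions on the pose

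In [2], an estimate is called admissible if it is visible from the true location. Little compression is possible if all such estimates must be handled. None is possible if the heading is unknown or the room is three-dimensional. Say that $S$ *confuses* two poses if their scans differ and their summaries agree.

**Theorem 4.** *Let $S$ be a continuous summary of size $m<N$.*

*(a) $S$ confuses two mutually visible locations in some room with two reflex corners. If $m<N/2$, one reflex corner is enough.*

*(b) For every $\varepsilon\in(0,2\pi/N)$, $S$ confuses two headings that differ by $\varepsilon$, at one location in some convex room.*

*(c) For any $N$ distinct ray directions in $\mathbb R^3$ and any $\varepsilon>0$, $S$ confuses two homoriented poses at distance $\varepsilon$ in some convex polytope.*

*Conversely, for even $N$, some linear summary of size $N/2+2$ confuses no mutually visible locations in any room with at most one reflex corner.*

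The table collects the least sizes of linear summaries, for even $N\ge6$.

| Estimates to be distinguished from $p$ | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| Those near a regular $p$ | $3$ | $5$ | $\min(2r+3,N)$ |
| All those visible from $p$ | $3$ | between $N/2$ and $N/2+2$ | $N$ |

## 5. Conclusions

The number of map-independent linear measurements needed for local matching of homoriented scans is governed by the reflex corners of the room. With at most $r$ of them it is exactly $\min(2r+3,N)$. The Fourier transform used in [1, 2] is thus an optimal source of such measurements, but a worst-case guarantee requires it to be carried to order $r+1$. The exact size of non-linear summaries with room-dependent stability constants remains open.

## 6. Appendix

### 6.1. Proof of Proposition 1

At $(x,0)$ the scan is symmetric about the horizontal axis. Hence $X_1=-(N/\pi)F_N(x)$, where
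$$F_N(x)=\frac{\pi}{N}\sum_nd_n\cos\theta_n .$$
This function is continuous, because the room is convex.

For $0<s<1$, a ray with direction $\theta\in[-\pi,\pi)$ ends at an abscissa greater than $s$ exactly when $|\theta|<\beta(s)=\arg(s-x+is/4)$. The number of such rays differs from $N\beta(s)/\pi$ by at most one. Integration over $s$ gives $|F_N-F|\le\pi/N$, where
$$F(x)=\int_0^1\beta(s)\,ds-\pi x=\beta(1)+\frac{x}{17}\Big(4\ln\frac{|1-x+i/4|}{x}-16\beta(1)-\pi\Big).$$
The closed form follows by integrating $\log\big((1+i/4)s-x\big)$ and taking imaginary parts. To within $10^{-4}$,
$$F(0.02)=0.2598,\qquad F(0.24)=0.2697,\qquad F(0.35)=0.2382 .$$
Since $2\pi/N<0.0088$, we have $F_N(0.24)>F_N(0.02)>F_N(0.35)$. The intermediate value theorem gives the required $x$. ∎

### 6.2. Proof of Proposition 2

Use the axes of subsection 3.3. Put $g(\theta)=(1,\cos\theta,\sin\theta,\dots,\cos r\theta,\sin r\theta)$. We need a room in which $\mu=Jv$ is non-zero and $\sum_n\mu_ng(\theta_n)=0$.

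*The limiting problem.* Divide $[-1,1)$ into consecutive equal half-open intervals $I_0,\dots,I_{2r}$, and let
$$b_j=\int_{\{0<\theta<\pi:\ \cot\theta\in I_j\}}\frac{g(\theta)}{\sin\theta}\,d\theta\in\mathbb R^{2r+1}.$$
Any non-trivial linear relation among $g(\pi),b_0,\dots,b_{2r},g(0)$ has more than $2r$ cyclic sign changes in its coefficients. Otherwise, pairing it with a product of sines of degree at most $r$, as in Lemma 2, would give a positive number.

Two facts follow. The $b_j$ form a basis. Also, the $2r+2$ vectors $g(\pi),\,b_0+2b_1,\,b_2,\dots,b_{2r},\,g(0)$ satisfy a relation with strictly alternating coefficients. Write it as
$$w_-g(\pi)-\sum_jz_j^*b_j-w_+g(0)=0,\qquad w_\pm>0 .\tag{6}$$
Then $0<z_0^*<z_1^*$, and $z_2^*,\dots,z_{2r}^*$ have signs $-,+,\dots,-$. For $z$ in a small closed ball $B$ about $z^*$, the sequence $0,z_0,\dots,z_{2r},0$ therefore decreases exactly $r$ times.

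*The room.* Take $T$ large and then $N$ large. For $z\in B$, put $c_n=z_j/T$ on upper rays with $t_n\in I_j$, and $c_n=0$ on all other rays. Build the upper and lower boundaries as in Lemma 1, and prolong them horizontally. The lower boundary is the line $y=-1$. The upper one has at most $r$ reflex corners, and its function $\psi$ is $1+O(1/T)$ and is constant on each side of $[-2,2]$.

Close the room by straight walls across the sectors $|\theta|\le\alpha_+$ and $|\theta-\pi|\le\alpha_-$. Here $\alpha_\pm=w_\pm/(2T)+O(1/N)$ are chosen independently of $z$, with no ray on the side of a sector. The four new corners are convex. Each end wall has horizontal extent $O(1)$ and height close to $2$. By (1), $\mu_n=-1+O(1/T)$ in the first sector and $\mu_n=1+O(1/T)$ in the second.

Summing over the rays and using (6),
$$\frac{2\pi T}{N}\sum_n\mu_ng(\theta_n)=-\sum_j(z_j-z_j^*)b_j+E(z),$$
where $E$ is continuous and is $O(1/T+T/N)$ uniformly on $B$. Let $A$ be the matrix with columns $b_j$. For a fixed large $T$ and all large $N$, the map $z\mapsto z^*+A^{-1}E(z)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, at which the sum vanishes. The room has diameter $O(T)$ and contains the disc of radius $1/2$. ∎

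### 6.3. Proof of Theorem 3

By Rademacher's theorem, $S$ is differentiable at some $d$ as close to $\mathbf 1=(1,\dots,1)$ as we wish. Put $L=DS(d)$, and let $G$ index at most $m$ columns of $L$ which span its column space. Take $p=0$ and a unit vector $v$ parallel to no ray. Set $\mu_n=-v\cdot u_n$ for $n\notin G$, and choose the other entries so that $L\mu=0$.

By (1), a wall with normal angle $\phi_n\in(\theta_n-\pi/2,\theta_n+\pi/2)$ gives ray $n$ the rate
$$-v\cdot u_n-\tan(\phi_n-\theta_n)\;v\cdot u(\theta_n+\pi/2).$$
Choose $\phi_n$ so that this equals $\mu_n$. In particular, $\phi_n=\theta_n$ for $n\notin G$. Centre a very short wall with this normal at each point $d_nu_n$, and join consecutive short walls by segments. The resulting room is star-shaped about $p$, with $d(p)=d$ and $Jv=\mu$.

The two segments adjoining short wall $n$ have normal angles close to $\theta_n-\pi/N$ and $\theta_n+\pi/N$. The turns at the two ends of that wall thus have a positive sum, and at most one end is reflex. Neither is reflex if $n\notin G$. Hence there are at most $m\le r$ reflex corners.

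At least three walls have $\nu_n=u_n$, so $J$ has rank two. Finally, $S(d+s\mu)-S(d)=sL\mu+o(|s|)=o(|s|)$. ∎

### 6.4. Proof of Theorem 4

By invariance of domain, a continuous map from a non-empty open subset of $\mathbb R^k$ to $\mathbb R^m$ is not injective when $m<k$. It is therefore enough to realise every pair of scans from a suitable open set.

(a) Use the axes of subsection 3.3. For $a$ near $\mathbf 1$, centre a short segment perpendicular to $u_n$ at each point $a_nu_n$. Let $K(a)$ be the interior of the convex hull of these segments and the points $(\pm1,0)$. The points $u_n$ and $(\pm1,0)$ are distinct points of the unit circle. So each segment is a wall, the points $(\pm1,0)$ are the unique leftmost and rightmost corners, and the scan at the origin is $a$.

For $b$ near $\mathbf 1$ and small $\eta>0$, put $q=(2-\eta,0)$. The sets $K(a)$ and $q+K(b)$ overlap in a small quadrilateral at their tips. Their union is a room with two reflex corners. In it, $0$ and $q$ are mutually visible and have scans $a$ and $b$.

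Now replace the part below the axis by the rectangle $(-1,3-\eta)\times(-h,0]$, with $h>0$ fixed and smaller than $1/\max_n|t_n|$. One reflex corner remains. Each lower ray has range $h/\sigma_n$ at both locations. The $\lceil N/2\rceil$ upper ranges at each location can still be chosen freely near $1$.

(b) The two headings give $2N$ distinct directions $u$. If all $a_u$ are near $1$, the convex room $\{y:u\cdot y<a_u\text{ for all }u\}$ has range $a_u$ from the origin in direction $u$.

(c) Choose a unit vector $v$ such that the projections $w_n$ of the ray directions onto $v^\perp$ are non-zero and point in distinct directions. Consider the prism $\{y:w_n\cdot y<\|w_n\|\text{ for all }n\}$. From both $0$ and $\varepsilon v$, ray $n$ meets the interior of face $n$ at range $1/\|w_n\|$. The two end points are distinct, so a small motion of that face changes the two ranges independently and arbitrarily. Do this for every face, and intersect the result with a large cube.

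For the converse, take the summary consisting of $X_1$ and the $N/2$ sums $d_n+d_{n+N/2}$. A room with at most one reflex corner has no holes. The chord through two mutually visible locations therefore divides it into two polygons, at least one of which is convex. By Lemma 4, the difference $\Delta$ of their scans is first non-positive and then non-negative along a closed half-circle.

If the summaries agree, then $\Delta_{n+N/2}=-\Delta_n$. Hence $\Delta$ has at most two sign changes, and $X_0(\Delta)=X_1(\Delta)=0$. Lemma 2 gives $\Delta=0$. ∎
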